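\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Pareto-Optimal and EFX Allocations with Personalized Bi-Valued Utilities: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $m$ indivisible goods among $n$ agents with additive \emph{personalized bi-valued utilities}: agent $i$ values each good at $a_i$ or at $b_i$, where $a_i>b_i>0$.

Jin and Tao showed that, when every ratio $r_i=a_i/b_i$ is an integer, a Pareto-improvement that moves the fewest goods is a single exchange cycle of one of two types. We give a short proof of this characterization. One inequality for capped utilities replaces the structural propositions, the path decomposition, and the auxiliary bipartite graph of the original proof.

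We also give a short proof that, for arbitrary ratios, an EFX allocation exists and can be computed in polynomial time. This theorem is due to Jin and Tao and, independently, to Byrka, Malinka, and Ponitka. Our algorithm allocates one good at a time, uses no freezing periods, and never compares the ratios of two agents.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A division of indivisible goods is usually judged by its efficiency and by its fairness. This paper revisits one theorem of each kind from the work of \citet{JT25} and proves both by simpler arguments.

\paragraph{Pareto-optimality.}
An allocation is Pareto-optimal if every reallocation that helps one agent hurts another. Testing this property is coNP-complete for additive utilities, even when only three values occur. It takes polynomial time when all agents use the same two values~\citep{ABLLM19}.

\paragraph{Envy-freeness and its relaxations.}
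Envy cannot always be avoided when goods are indivisible. \emph{Envy-freeness up to any good} (EFX), formulated by \citet{CKMPSW19}, tolerates envy that disappears whichever good is deleted from the envied bundle. When all agents use the same two values, the \emph{Match\&Freeze} algorithm of \citet{ABFHV21} finds an EFX allocation.

\paragraph{Personalized bi-valued utilities.}
Suppose now that each agent $i$ has her own two values $a_i>b_i>0$. Agents may then disagree on how many small goods a large good is worth, and this creates new opportunities for trade. The main result of \citet{JT25} describes all minimum Pareto-improvements when the ratios $r_i=a_i/b_i$ are integers. They also extend the EFX guarantee to this setting, with no restriction on the ratios, as do \citet{BMP25}.

\subsection{Our Results}
\label{sec:results}
Our first result is a new proof of the characterization for integer ratios (Theorem~\ref{thm:po}). It says that every minimum Pareto-improvement passes a large good to some agent, possibly through intermediaries, and is completed in one of two ways.
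\begin{itemize}
\item[] \textbf{Type I.} The first sender regards the good she sends as small, and she is repaid with one good.
\item[] \textbf{Type II.} The first sender regards it as large, and she is repaid with small goods by an agent whose ratio is higher.
\end{itemize}
The original proof first excludes sources, sinks, and two edge patterns from the graph of the exchange. It then treats the two types separately. For Type II, it classifies the agents, decomposes the transfers into paths, builds a bipartite graph, and combines an averaging argument with a rerouting argument.

Our proof needs none of these steps. We cap each agent's values at a price read off from the graph, so that no transfer increases the capped welfare. It follows that some agent gives away enough small goods to pay her price, and this purchase turns out to be the entire improvement. As a consequence, for integer ratios, Pareto-optimality can be tested and reached in polynomial time (Corollary~\ref{cor:po}).

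Our second result is a new proof that, for arbitrary ratios, an EFX allocation exists and can be computed in polynomial time (Theorem~\ref{thm:efx}). The proofs based on Match\&Freeze give priority to agents with higher ratios, compute how long each agent must wait, and treat the last round separately. We use a different algorithm, which has none of these features and whose analysis consists of checking two invariants.

Both proofs are self-contained.

\subsection{Related Work}

\paragraph{Results on Pareto-optimality.}
Studying a dominating allocation that is closest to the given one goes back at least to \citet{ABLLM19}. The work nearest to our argument is that of \citet{DI26}, who show that EFX and Pareto-optimality can be achieved together for positive personalized bi-valued utilities. They certify the efficiency of their allocation by lowering the agents' large values, and they bound the lowered values by minima over ancestors in a transfer graph. Our capped utilities are of exactly this kind, and our second step is essentially the contrapositive of their Lemma~2. A version with one common ratio, for two types of goods, appears in \citet{DDIS26}. In those papers the device gives a sufficient condition for Pareto-optimality. Our contribution is to compute the caps on the exchange graph of a minimum improvement and to show that they determine this graph. The potential function in Corollary~\ref{cor:po} is also used by \citet{DI26}.

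\paragraph{Results on EFX.}
The algorithms of \citet{JT25}, \citet{BMP25}, and \citet{HP26} work in rounds of matchings and pause some of the matched agents. The latter two obtain additional share guarantees, which we do not address. The algorithm of \citet{DI26} adjusts prices and a common utility level in order to secure efficiency as well.

Our algorithm combines two known operations: envy-cycle elimination~\citep{LMMS04} and transfer paths to unallocated goods, as in Yankee Swap~\citep{VZ23} and its bi-valued version~\citep{CVZ23}. That an unenvied agent can take a least valuable good without violating EFX is familiar from \citet{PR20}. The sets of agents that we close are defined by reachability, like the frozen sets of \citet{ABFHV21}. What we add is a rule for choosing the next recipient that lets the two operations work together.

\section{Preliminaries}
\label{sec:prelim}
Let $N$ be a set of $n\geq1$ agents and $M$ a set of $m$ goods. Agent $i$ has an additive utility function $u_i$ with $u_i(g)\in\{a_i,b_i\}$ for all $g\in M$, where $a_i>b_i>0$. A good is \emph{large} for $i$ if she values it at $a_i$, and \emph{small} for $i$ otherwise. Her \emph{ratio} is $r_i=a_i/b_i>1$. Claims about running time assume that the values are rational.

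An \emph{allocation} $\mathbf X=(X_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles. A \emph{partial allocation} may leave some goods out. An allocation $\mathbf Y$ is a \emph{Pareto-improvement} of $\mathbf X$ if $u_i(Y_i)\geq u_i(X_i)$ for all $i$, with at least one strict inequality. We call $\mathbf X$ \emph{Pareto-dominated} if it has a Pareto-improvement, and \emph{Pareto-optimal} otherwise.

Agent $i$ \emph{envies} agent $j$ if $u_i(X_j)>u_i(X_i)$. She \emph{strongly envies} $j$ if $u_i(X_j\setminus\{g\})>u_i(X_i)$ for some $g\in X_j$. An allocation is \emph{EFX} if there is no strong envy.

\section{On Pareto-Optimal Allocations}
\label{sec:po}
Dividing $u_i$ by $b_i$ changes none of agent $i$'s comparisons. In this section we therefore take her two values to be $r_i$ and $1$. The following definitions are those of \citet{JT25}.

\begin{definition}[Item-Exchange Graph]
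For allocations $\mathbf X$ and $\mathbf Y$, the directed multigraph $H(\mathbf X,\mathbf Y)$ has vertex set $N$ and one edge $i\to j$, labeled $g$, for each good $g\in X_i\cap Y_j$ with $i\neq j$. The edge has type LL, LS, SL, or SS. The first letter records whether $g$ is large or small for the sender $i$, and the second does the same for the receiver $j$.
\end{definition}

\begin{definition}[Minimum Pareto-Improvement]
A Pareto-improvement $\mathbf Y$ of $\mathbf X$ is \emph{minimum} if no Pareto-improvement of $\mathbf X$ moves fewer goods.
\end{definition}

\subsection{The Characterization for Integer Ratios}

\begin{theorem}[\citealp{JT25}]
\label{thm:po}
Suppose that every $r_i$ is an integer, and let $\mathbf Y$ be any minimum Pareto-improvement of an allocation $\mathbf X$. Apart from isolated vertices, $H(\mathbf X,\mathbf Y)$ has one of the following forms, for some $k\geq2$ and distinct agents $i_1,\ldots,i_k$.
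\begin{itemize}
\item \textbf{Type I:}
\[
i_1\xrightarrow{\mathrm{SL}}i_2\xrightarrow{\mathrm{LL}}\cdots\xrightarrow{\mathrm{LL}}i_k\xrightarrow{\mathrm{LL/SL/SS}}i_1 .
\]
\item \textbf{Type II:}
\[
i_1\xrightarrow{\mathrm{LL}}\cdots\xrightarrow{\mathrm{LL}}i_k\xrightarrow{r_{i_1}\times\mathrm{SS}}i_1,
\qquad r_{i_1}<r_{i_k},
\]
where the last arrow stands for $r_{i_1}$ parallel SS edges.
\end{itemize}
\end{theorem}

The case $k=2$ gives the direct exchanges between two agents, and then the LL path in Type I is empty. The formal statement in \citet{JT25} asks for at least one edge on this path, although their introduction counts direct swaps as Type I. The empty path has to be allowed: if each of two agents holds a single good that is large only for the other, the only improvement consists of two SL edges.

Conversely, every exchange of either type is a Pareto-improvement. The agents $i_2,\ldots,i_{k-1}$ trade one large good for another. In Type I, agent $i_1$ gives a small good and agent $i_k$ receives a large one, so neither loses. If the last edge is LL then $i_1$ gains, and otherwise $i_k$ gains. In Type II, agent $i_1$ is indifferent and $i_k$ gains $r_{i_k}-r_{i_1}$.

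\begin{corollary}[\citealp{JT25}]
\label{cor:po}
Suppose that every $r_i$ is an integer. In polynomial time, one can decide whether an allocation $\mathbf X$ is Pareto-optimal and, if it is not, find a Pareto-optimal allocation that dominates it.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:po} and its converse, it suffices for the test to search for an exchange of Type I or II. Draw an arc $i\to j$ whenever $X_i$ contains a good that is large for both $i$ and $j$. For Type I, try every choice of the SL edge $i_1\to i_2$ and of the last edge $i_k\to i_1$, and look for a possibly empty path from $i_2$ to $i_k$ that avoids $i_1$. For Type II, try every pair with $r_{i_1}<r_{i_k}$ such that $X_{i_k}$ contains at least $r_{i_1}$ goods small for both, and look for a path from $i_1$ to $i_k$.

Now perform such exchanges until none remains. Let $\ell_i$ count the goods in agent $i$'s bundle that are large for her, and let $\rho_i=|\{j:r_j\leq r_i\}|$. A Type I exchange raises some $\ell_i$ and lowers none. A Type II exchange shifts one unit from $\ell_{i_1}$ to $\ell_{i_k}$, and $\rho_{i_1}<\rho_{i_k}$. Hence the integer $\sum_i\rho_i\ell_i\in[0,nm]$ increases each time, and there are at most $nm$ exchanges.
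\end{proof}

\subsection{Proof of Theorem~\ref{thm:po}}
Write $H=H(\mathbf X,\mathbf Y)$. All paths below are simple directed paths in $H$.

\paragraph{Capping the utilities.}
Put $q_j=1$ if some SL edge enters $j$, and $q_j=r_j$ otherwise. Define
\[
p_i=\min\{q_j:\text{a possibly empty path of LL edges leads from $j$ to $i$}\}.
\]
Thus $p_i$ is an integer with $1\leq p_i\leq r_i$. Let $w_i(g)=\min\{u_i(g),p_i\}$. If an edge $i\to j$ carries the good $g$, then
\[
w_j(g)\leq w_i(g).
\]
Indeed, for an LL edge this reads $p_j\leq p_i$, and for every other edge $w_j(g)=1$. So moving from $\mathbf X$ to $\mathbf Y$ does not increase the total capped utility. Let $d_i$ and $e_i$ be the changes, from $X_i$ to $Y_i$, in the numbers of goods that are large and small for $i$, respectively. We have shown that
\begin{equation}
\label{eq:cap}
\sum_{i\in N}(p_id_i+e_i)\leq0 .
\end{equation}

\paragraph{Finding a buyer.}
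The true gains $r_id_i+e_i$ are all nonnegative, and one is positive. Hence some agent $i$ satisfies
\[
p_id_i+e_i\leq0
\qquad\text{and}\qquad
p_id_i+e_i<r_id_i+e_i .
\]
To see this, take an agent whose term in~\eqref{eq:cap} is negative. If there is none, all terms vanish, and we take an agent whose true gain is positive.

The second inequality gives $p_i<r_i$ and $d_i\geq1$. The first then gives $-e_i\geq p_i$. We can therefore fix a set $S\subseteq X_i\setminus Y_i$ of exactly $p_i$ goods that are small for $i$.

\paragraph{Making the purchase.}
Choose an agent $j$ with $q_j=p_i$ and a path $Q$ of LL edges from $j$ to $i$.
\begin{itemize}
\item If $p_i>1$, then $r_j=p_i<r_i$, so $Q$ is not empty. Let $P=Q$.
\item If $p_i=1$, there is an SL edge $h\to j$. If $h$ lies on $Q$, this edge closes a Type I cycle in $H$. That cycle is a Pareto-improvement by itself, so by minimality it is all of $H$ and we are done. Otherwise, let $P$ be this edge followed by $Q$.
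\end{itemize}
Now $P$ is a path $i_1\to\cdots\to i_k=i$ with $k\geq2$, and its first good is worth exactly $p_i$ to $i_1$. Starting from $\mathbf X$, pass the goods along $P$ and give $S$ to $i_1$. Agent $i_1$ does not lose, the inner agents are indifferent, and $i$ gains $r_i-p_i>0$. This Pareto-improvement moves only goods that $\mathbf Y$ moves. By minimality, $H$ consists of $P$ and the edges labeled by $S$.

In $\mathbf Y$, agent $i_1$ must therefore recover her loss of $p_i$ from $S$. If $p_i=1$, she receives the only good of $S$, and $H$ is of Type I. If $p_i>1$, no good of $S$ is large for her, since paying with that good alone would give an improvement that moves fewer goods. She thus needs all $p_i=r_{i_1}$ goods of $S$, and $H$ is of Type II. \qed

\section{On EFX Allocations}
\label{sec:efx}
In this section the ratios are arbitrary. We return to the original values $a_i,b_i$ and, like \citet{BMP25}, we also allow $b_i=0$.

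\subsection{The Algorithm}
Algorithm~\ref{alg:efx} maintains a partial allocation and the set $U$ of unallocated goods. Every agent is either \emph{open} or \emph{closed}. Open agents collect large goods. A group of open agents is closed once none of its members has a large good left to take from $U$ or from the other open agents. Closed agents continue by envy-cycle elimination.

\begin{algorithm}[ht]
\caption{Computing an EFX allocation}
\label{alg:efx}
\begin{algorithmic}[1]
\STATE Let all bundles be empty, all agents be open, and $U=M$.
\WHILE{$U\neq\emptyset$}
\STATE While some closed agents form an envy cycle, give each agent on the cycle the bundle of the next one, whom she envies.\label{line:rotate}
\STATE Among all agents whom no closed agent envies, choose an agent $s$ with the fewest goods.\label{line:choose}
\IF{$s$ is closed}
\STATE Move any good from $U$ to $X_s$.\label{line:small}
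\ELSE
\STATE For open agents $i,j$, draw an arc $i\to j$ if $X_j$ contains a good that is large for $i$. Let $R$ be the set of agents reachable from $s$, including $s$.
\IF{some good $g\in U$ is large for some $t\in R$}
\STATE Along a simple path from $s$ to $t$, let each agent other than $t$ take from her successor a good that is large for herself. Move $g$ from $U$ to $X_t$.\label{line:large}
\ELSE
\STATE Close all agents in $R$.\label{line:close}
\ENDIF
\ENDIF
\ENDWHILE
\RETURN $\mathbf X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:efx}
For additive utilities with $u_i(g)\in\{a_i,b_i\}$ and $a_i>b_i\geq0$, Algorithm~\ref{alg:efx} returns an EFX allocation. For rational values it runs in polynomial time.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:efx}}
Call a good \emph{available} if it lies in $U$ or in the bundle of an open agent. We maintain two invariants, both of which hold initially.
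\begin{itemize}
\item[(A)] Every open agent $i$ holds only goods that are large for her, and $|X_j|\leq|X_i|+1$ for all $j\in N$.
\item[(B)] Every closed agent strongly envies nobody, and all available goods are small for her.
\end{itemize}
By (A), open agents strongly envy nobody either. The invariants thus imply that the final allocation is EFX. No good ever regains availability, so the second half of (B) needs checking only when an agent is closed.

\paragraph{Choosing the recipient.}
Line~\ref{line:rotate} permutes the bundles of the closed agents and lowers nobody's utility, so it preserves both invariants. Afterwards the envy graph on the closed agents is acyclic. A source of this graph is eligible in Line~\ref{line:choose}, and if there are no closed agents then everyone is eligible. We claim that
\begin{equation}
\label{eq:fewest}
|X_s|\leq|X_i|\qquad\text{for every open agent }i .
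\end{equation}
Suppose that $|X_i|<|X_s|$. By (B), every closed agent $c$ has
\[
u_c(X_i)=b_c|X_i|\leq u_c(X_s)\leq u_c(X_c).
\]
So $i$ was also eligible and has fewer goods than $s$, a contradiction.

\paragraph{Allocating a good.}
In Lines~\ref{line:small} and~\ref{line:large}, the bundle of $s$ grows by one good and all other bundles keep their sizes. Open agents receive only large goods. Together with~\eqref{eq:fewest}, this preserves (A).

Only available goods move, and these are small for every closed agent $c$. From her point of view, one small good is added to $X_s$, and all other changes replace a small good by a small good. She did not envy $s$ before, and deleting any good from the new bundle of $s$ removes at least the added value $b_c$. Hence (B) is preserved.

\paragraph{Closing agents.}
Line~\ref{line:close} changes no bundle. The agents in $R$ strongly envy nobody, by (A). No good of $U$ is large for any of them, by the preceding test. No good held by an open agent outside $R$ is large for any of them, because no arc leaves $R$. So they satisfy (B).

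\paragraph{Running time.}
Each iteration removes a good from $U$ or closes an agent, so there are at most $m+n$ iterations. Each rotation in Line~\ref{line:rotate} reduces the number of envy edges among the closed agents, so an iteration has at most $n^2$ rotations. The remaining work consists of graph searches and comparisons of bundles. \qed

\section{Discussions and Future Work}
The proof of Theorem~\ref{thm:po} uses integrality only to choose a set $S$ of exactly $p_i$ goods. For fractional ratios, the buyer would have to pay $\lceil p_i\rceil$ small goods, which may cancel her gain. This agrees with the result of \citet{JT25}, not reproved here, that testing Pareto-optimality is then coNP-complete.

We prove no efficiency guarantee for Algorithm~\ref{alg:efx}. It would be interesting to know whether its rule for choosing the next recipient can be combined with capped utilities to give an equally short proof of the theorem of \citet{DI26} on allocations that are both EFX and Pareto-optimal.

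\end{document}
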